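# Balanced Gradient Transfer: Merging Commuting Adaptive Optimizers at a Dimension-Free Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed federated learning (FL) minimizes the sum of a federated and a centralized loss, and the two losses may call for different adaptive optimizers. We show how to merge AdaGrad-type optimizers on a compact convex domain with known diameters. The merged regret competes with the sum of the individual regret bounds under the *best split of the gradients in hindsight*. For two optimizers whose preconditioners commute, the overhead is a factor of 35 plus an arbitrarily small additive term, for every dimension $d$ and horizon. For two that do not commute, a factor $O(\log d)$ suffices, and no constant does in general.

Merging the left and right versions of Shampoo gives an online learner on the spectral-norm ball whose regret is within an absolute constant of the empirical Rademacher complexity of its gradients. This also proves a dimension-free martingale inequality for the nuclear norm. For smooth convex mixed FL on this ball, we obtain an accelerated rate. With IID clients, its noise term is minimax optimal up to a constant for every pair of federated and centralized noise covariances, neither of which the algorithm knows.

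## 1 Introduction

Augenstein et al. (2022) formulate *mixed FL*, in which a server trains a model on

$$f(x)=f_{\rm f}(x)+f_{\rm c}(x).$$

The federated loss $f_{\rm f}$ is evaluated by clients, and the centralized loss $f_{\rm c}$ in the datacenter. Two of their algorithms keep an optimizer for each loss and merge the updates. In Parallel Training each optimizer sees its own gradient. In 2-way Gradient Transfer each sees an estimate of the total gradient. They leave open how to make these methods adaptive, pointing to the multiple optimizers as the complication.

We study the underlying question: **how much of each gradient should each optimizer receive?** Suppose the optimizers have regret bounds $B_1$ and $B_2$, which are functions of the gradient sequences they are given. For total gradients $g=(g_1,\dots,g_T)$, we aim to match

$$B^*(g)=\min_{a+a'=g}\;B_1(a)+B_2(a'). \tag{1}$$

Both obvious splits can be far from this minimum.

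**Splitting by source pays for dissimilarity.** Near an interior minimizer, the federated and centralized gradients can be large and nearly opposite. Each optimizer then pays for a gradient that cancels in the sum.

**Sending everything to one optimizer loses structure.** A gradient supported on one row of a weight matrix is cheap for a left preconditioner, and one supported on a column is cheap for a right preconditioner. On a mixture, either bound alone can exceed (1) by a polynomial in the dimension.

The difficulty is that the best split depends on future gradients, while the preconditioners must be chosen online.

**Contributions.** All results concern compact convex domains with known diameters and the AdaGrad-type optimizers of Section 2. The regret bounds below omit an arbitrarily small additive term.

- Balanced Gradient Transfer has regret at most $35B^*$ for two commuting optimizers, and $25mB^*$ for $m$ pairwise commuting ones. [Theorem B.1]
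- Greedy Gradient Transfer has regret $O(\log(dm))B^*$ without commutativity. A factor $\Omega(\sqrt{\log d}/\log\log d)$ can then be unavoidable, even for $m=2$. [Theorems B.2 and B.3]
- On the unit spectral-norm ball, every gradient sequence satisfies
$$\mathrm{Regret}\le 122\;\mathbb E_s\Big\|\sum_t s_tG_t\Big\|_*,$$
where the $s_t$ are independent uniform signs and $\|\cdot\|_*$ is the nuclear norm. Any algorithm suffers at least this expectation on some signing of the same sequence. [Theorem B.4]
- For smooth convex mixed FL we obtain an accelerated rate that adapts to curvature and noise. On the spectral-norm ball with IID clients, its noise term is minimax optimal up to a constant for each pair of covariances. [Theorems B.5 and B.6]

## 2 Algorithms

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and write $\|v\|_H^2=v^\top Hv$. We describe an optimizer by the preconditioners it may use.

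**Definition 2.1 (Geometry).** A geometry is a pair $(\mathcal A_i,D_i)$. The set $\mathcal A_i\subseteq\mathbb R^{d\times d}$ contains $I$ and is closed under linear combinations, products and transposes. The matrix $D_i\in\mathcal A_i$ is positive definite and commutes with all of $\mathcal A_i$; typically it is one scalar per layer. With $\Pi_i$ the Frobenius-orthogonal projection onto $\mathcal A_i$, put

$$\mathsf M_i(v)=D_i^{-2}\,\Pi_i(vv^\top),\qquad \tau_i(L)=\operatorname{tr}(D_i^2L).$$

We require the diameter condition $\mathsf M_i(x-x')\preceq I$ for all $x,x'\in\mathcal X$.

On gradients $a_1,a_2,\dots$, the associated optimizer uses the preconditioner $(\sum_{s\le t}\mathsf M_i(a_s))^{1/2}$. Its standard regret bound is, up to a constant,

$$B_i(a)=\tau_i\Big[\Big(\sum_t\mathsf M_i(a_t)\Big)^{1/2}\Big].$$

| Optimizer | $\mathcal A_i$ | $B_i$ |
|---|---|---|
| Scalar AdaGrad | multiples of $I$ | $\mathrm{diam}_2\cdot(\sum_t\lVert a_t\rVert^2)^{1/2}$ |
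| Diagonal AdaGrad | diagonal matrices | $\mathrm{diam}_\infty\cdot\sum_j(\sum_t a_{tj}^2)^{1/2}$ |
| Left Shampoo | maps $X\mapsto LX$ | $\mathrm{diam}_{\rm op}\cdot\operatorname{tr}(\sum_tA_tA_t^\top)^{1/2}$ |
| Right Shampoo | maps $X\mapsto XR$ | $\mathrm{diam}_{\rm op}\cdot\operatorname{tr}(\sum_tA_t^\top A_t)^{1/2}$ |

Fix $m\ge2$ geometries and $\epsilon>0$. Each algorithm below reads vectors $w_1,w_2,\dots$ and returns merged preconditioners $H_0,H_1,\dots$.

**Algorithm 1: Balanced Gradient Transfer**

Initialize $L_i=\frac{\epsilon}{m\tau_i(I)}I$ and $H_0=\sum_iL_i$. On receiving $w_t$:

1. *Raise.* Choose positive semidefinite $\Lambda_i\in\mathcal A_i$ minimizing
$$\sum_i\tau_i(\Lambda_i)+w_t^\top\Big(\sum_i(L_i+\Lambda_i)\Big)^{-1}w_t.$$
Put $\hat L_i=L_i+\Lambda_i$ and output $H_t=\sum_i\hat L_i$.
2. *Transfer.* Put $y=H_t^{-1}w_t$, and give optimizer $i$ the share $a_i=\hat L_iy$.
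3. *Cross-charge.* Put $C_i=\frac1{m-1}\sum_{j\ne i}\mathsf M_i(\hat L_j^{1/2}y)$.
4. *Accumulate.* Replace $L_i$ by $L_i'=\big((\hat L_i+C_i)^2+\mathsf M_i(a_i)\big)^{1/2}$.

The shares sum to $w_t$. They form the unique split for which all optimizers propose the same step $\hat L_i^{-1}a_i=y$. Step 3 also grows each preconditioner in proportion to the work done by the *others*, which lets an underused optimizer catch up quickly.

**Algorithm 2: Greedy Gradient Transfer**

Let $\lambda=\max\{2,\ln(dm)\}$, $r=1+1/\lambda$ and $\delta=\epsilon/(5dm)$. Initialize $V_{i,0}=\delta^2I$. On receiving $w_t$, choose shares with $\sum_ia_{i,t}=w_t$ to minimize

$$\Psi_t=\sum_i\operatorname{tr}V_{i,t}^{r/2},\qquad V_{i,t}=V_{i,t-1}+D_i^2\,\Pi_i(a_{i,t}a_{i,t}^\top).$$

For $t\ge0$, output $H_t=\sum_iD_i^{-2}V_{i,t}^{1/2}$.

**Model update.** Both algorithms drive optimistic mirror descent from any $z_0\in\mathcal X$. Given a hint $h_t$, play $x_t$, observe $g_t$, pass $w_t=g_t-h_t$ to the algorithm, and compute $z_t$:

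$$\begin{aligned}
x_t&=\arg\min_{x\in\mathcal X}\ \langle h_t,x\rangle+\tfrac12\|x-z_{t-1}\|_{H_{t-1}}^2,\\
z_t&=\arg\min_{x\in\mathcal X}\ \langle g_t,x\rangle+\tfrac12\|x-z_{t-1}\|_{H_{t-1}}^2+\tfrac12\|x-x_t\|_{H_t-H_{t-1}}^2 .
\end{aligned}\tag{2}$$

With $h_t=0$ this is projected gradient descent preconditioned by $H_t$.

## 3 Related Work

Reddi et al. (2021) introduced adaptive server optimizers to FL. Recent methods align or mix client and server preconditioners for a single federated objective (Liu et al., 2026; Liu, 2026). Our question is how to divide a gradient among optimizers of different structure.

Competing with the best preconditioner in hindsight goes back to McMahan and Streeter (2010) and Duchi et al. (2011). Definition 2.1 follows the unified analyses of Gupta et al. (2017) and Xie et al. (2025a). The one-sided variant of Shampoo (Gupta et al., 2018) is analyzed by Xie et al. (2025a) and An et al. (2025). The analysis of Xie et al. uses a single algebra of preconditioners. Lemma C.1 identifies (1) with the best preconditioner in a *sum* of algebras, which need not be an algebra. Duvvuri et al. (2024) use Kronecker sums built from Shampoo's usual statistics. Cutkosky (2019a) combines learners by adding their iterates, which splits the comparator and gives every learner the whole gradient.

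The closest work to Theorem B.4 is ZigZag (Foster et al., 2017), which ties empirical Rademacher regret bounds to martingale inequalities. That algorithm needs a Burkholder function for the norm. Its guarantee carries the norm's UMD constant, which for the nuclear norm grows logarithmically with the dimension. Pisier and Xu (1997) bound the nuclear norm of a martingale using row and column decompositions that are themselves martingales. Here the decomposition may depend on the future. The resulting inequality is the one-sided randomized martingale inequality studied by Garling (1990). We know of no earlier dimension-free proof of it for the nuclear norm.

Several ingredients have precedents. Charging both sides in Step 3 is modeled on primal–dual vertex cover (Bar-Yehuda and Even, 1981). Algorithm 2 resembles greedy load balancing (Awerbuch et al., 1995), and Xie et al. (2025b) prove a matrix estimate related to Lemma C.5. Update (2) follows Ene and Nguyen (2022). The conversion to accelerated rates is due to Cutkosky (2019b) and Joulani et al. (2020).

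## 4 Convergence

### 4.1 Preliminaries

Define

$$\mathrm{Regret}=\max_{u\in\mathcal X}\sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad B^*(w)=\min_{a^1+\dots+a^m=w}\ \sum_iB_i(a^i).$$

**Assumption 4.1 (Commuting geometries).** For $i\ne j$, every element of $\mathcal A_i$ commutes with every element of $\mathcal A_j$.

This holds for left and right Shampoo, for the modes of a tensor, and for scalar AdaGrad paired with any geometry. Elements of the *same* $\mathcal A_i$ need not commute.

Call $P=(P_1,\dots,P_m)$ *admissible* if each $P_i\in\mathcal A_i$ is positive definite. Write $\bar P=\sum_iP_i$ and $\tau(P)=\sum_i\tau_i(P_i)$. We measure a noise covariance $\Sigma$ by

$$\sigma(\Sigma)=\inf_{P\text{ admissible}}\tfrac12\big(\tau(P)+\operatorname{tr}(\bar P^{-1}\Sigma)\big).$$

Rescaling $P$ gives $\sigma(s\Sigma)=\sqrt s\,\sigma(\Sigma)$. Adding admissible tuples gives $\sigma(\Sigma+\Sigma')\le\sigma(\Sigma)+\sigma(\Sigma')$.

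In a round of mixed FL, $S$ independently sampled clients each average $K$ independent stochastic gradients at the broadcast model. The server adds their mean to an average of $K$ independent central stochastic gradients.

**Assumption 4.2 (Smooth convex mixed FL).** The loss $f$ is convex and differentiable on $\mathbb R^d$. For some admissible $Q$ and all $x,x'\in\mathbb R^d$,

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_{\bar Q}^2.$$

Stochastic gradients are unbiased. On $\mathcal X$, the covariances of within-client noise, central noise and a random client's full gradient are at most $\Sigma_{\rm f}$, $\Sigma_{\rm c}$ and $\Sigma_{\rm het}$, respectively, in the semidefinite order.

Put $\beta=\tau(Q)$, which includes the squared diameters. A round's gradient estimate has covariance at most

$$\Sigma=\frac{\Sigma_{\rm f}}{KS}+\frac{\Sigma_{\rm c}}{K}+\frac{\Sigma_{\rm het}}S.\tag{3}$$

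### 4.2 Bounds

Table 1 summarizes the guarantees. Appendix B states the theorems.

*Table 1. Each algorithm has $\mathrm{Regret}\le\rho B^*(w)+\epsilon$. Under Assumption 4.2, its expected mixed FL error is $O\big((\rho^2\beta+\epsilon)/T^2+\rho\,\sigma(\Sigma)/\sqrt T\big)$.*

| Geometries | Algorithm | $\rho$ |
|---|---|---|
| Two, commuting | Balanced | $35$ |
| $m$, pairwise commuting | Balanced | $25m$ |
| $m$, arbitrary | Greedy | $6\max\{2,\ln(dm)\}$ |

**Each source of noise is charged in its own best geometry.** By subadditivity, the three terms of (3) may be assigned to different optimizers, and the curvature may be divided in yet another way. The algorithms need none of these assignments as input.

**Dissimilarity between the two losses does not enter.** The algorithms use only the total gradient.

**The Euclidean rate is a special case.** If one geometry is scalar AdaGrad and $m=2$, the noise term is at most a constant times that of the convex 2-way Gradient Transfer bound of Augenstein et al. (2022). The accelerated $1/T^2$ term is standard in that case.

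## 5 Example: Row and Column Gradients

Take $n\times n$ models in the unit spectral-norm ball. Let the gradients run through the $2n$ matrices $e_1e_j^\top$ and $e_je_1^\top$, each $T/(2n)$ times. This is a stylized embedding table: clients update one item's row, while a server regularizer acts on one feature of every item.

Giving the first family to left Shampoo and the second to right Shampoo shows $B^*\le\sqrt{8T}$. Both $\sum_tG_tG_t^\top$ and $\sum_tG_t^\top G_t$ dominate $\frac T{2n}I$, so each one-sided bound alone is at least $\sqrt{2nT}$.

Kronecker products do not close the gap. Consider any fixed preconditioner $H:X\mapsto LXR$ with $L,R\succ0$. Put $a=\|L\|_{\rm op}\|R\|_{\rm op}$ and $b=\operatorname{tr}L\operatorname{tr}R$. Testing a rank-one matrix and a random orthogonal matrix shows that the squared $H$-radius of the ball is at least $\max\{a,b/n\}\ge\sqrt{ab/n}$. Also,

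$$\sum_t\|G_t\|_{H^{-1}}^2\ge\frac{Tn}2\Big(\frac1{\|L\|_{\rm op}\operatorname{tr}R}+\frac1{\|R\|_{\rm op}\operatorname{tr}L}\Big)\ge\frac{Tn}{\sqrt{ab}}.$$

The standard regret bound is the square root of the product of these two quantities. It is therefore at least $n^{1/4}\sqrt T$, even with $L$ and $R$ tuned in hindsight. Algorithm 1 has regret $O(\sqrt T)$.

## 6 Conclusion

Two commuting AdaGrad-type optimizers can share a gradient stream almost as well as if the stream were known in advance. For matrix models, this gives regret on the spectral-norm ball that is optimal up to a constant for each gradient sequence, in the worst case over its signs.

The results assume convexity, known diameters and exactly solved subproblems. Clients average gradients and take no local steps. Exponential moving averages, as in Adam, are not covered. We have not optimized the constants or run experiments. For two noncommuting geometries, the worst-case overhead lies between $\sqrt{\log d}/\log\log d$ and $\log d$ in order, and we do not determine it.

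## Appendix A: Practical Implementation Details

All optimizer state stays on the server. In each round a client downloads one model and uploads one gradient.

For left and right Shampoo, scale the spectral diameter to one. With $L,R$ denoting the matrices after Step 1, Steps 2–4 solve the Sylvester equation $LY+YR=W$ for the input matrix $W$, and set

$$L'=\big((L+YRY^\top)^2+LYY^\top L\big)^{1/2},\qquad R'=\big((R+Y^\top LY)^2+RY^\top YR\big)^{1/2}.$$

These steps take a constant number of eigendecompositions and matrix products, and the preconditioner state is the same size as Shampoo's.

Step 1 is a coercive convex program; ties are broken by minimum norm. Its solution is zero whenever the old $L,R$ already give $\|Y\|_{\rm op}\le1$. As in constrained AdaGrad, update (2) requires projections in the preconditioned norm.

## Appendix B: Convergence Theorems

### B.1 Commuting geometries

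**Theorem B.1.** Under Assumption 4.1, Algorithm 1 with update (2) satisfies

$$\mathrm{Regret}\le\rho\,B^*(w)+\epsilon$$

for every horizon and all gradients and hints. Here $\rho=35$ for $m=2$, and $\rho=25m$ in general.

The proof is in Appendix C.2.

### B.2 Arbitrary geometries

**Theorem B.2.** For any geometries, Algorithm 2 with update (2) satisfies the same inequality with $\rho=6\max\{2,\ln(dm)\}$.

The proof is in Appendix C.3.

**Theorem B.3.** For infinitely many $d$, there are a domain, two geometries and a random gradient sequence $g$ such that every online algorithm has expected regret $\Omega(\sqrt{\log d}/\log\log d)\cdot\max B^*(g)$. The maximum is over the support of $g$.

*Proof.* Let $T=2^k$. The Haar basis on $\{1,\dots,T\}$ consists of the constant function 1 and, for each dyadic interval of length at least two, the function equal to $+1$ and $-1$ on its halves and $0$ elsewhere. Let $b_t\in\mathbb R^T$ list their values at $t$, so $\|b_t\|^2=k+1$.

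Let $\mathbb R^d$ have one block $\mathbb R^T$ for each $\omega\in\{\pm1\}^T$, so $d=T2^T$. For $s\in\{\pm1\}^T$, define $u^s$ blockwise by

$$\langle b_t,u^s_\omega\rangle=s_t\omega_t\,\mathbf 1[\omega_{<t}=s_{<t}].$$

As a function of $t$, the right side is bounded by one in absolute value and has at most two jumps. It thus has at most $2k+1$ nonzero Haar coefficients, each in $[-1,1]$. Hence $\|u^s_\omega\|^2\le2k+1$.

Let $\mathcal X$ be the convex hull of the $u^s$ and $\mathcal U$ their span. Geometry 1 is scalar AdaGrad on each block, with block diameter $2\sqrt{2k+1}$. Geometry 2 is spanned by the projections onto $\mathcal U$ and $\mathcal U^\perp$. Since $\mathcal X\subset\mathcal U$, we may take $D_2$ arbitrarily small on $\mathcal U^\perp$.

Draw $\omega$ uniformly. Let $a_t$ equal $-b_t$ in block $\omega$ and zero elsewhere, and let $g_t$ be its projection onto $\mathcal U$. The inner products with the $u^s$ determine $g_t$, so $g_t$ is $\omega_t$ times a function of $\omega_{<t}$. Every algorithm therefore has expected total loss zero, while $u^\omega$ has loss $-T$.

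Give $a_t$ to geometry 1 and $g_t-a_t\in\mathcal U^\perp$ to geometry 2. For $D_2$ small enough on $\mathcal U^\perp$,

$$B^*(g)\le2\sqrt{(2k+1)(k+1)T}+1.$$

The ratio is $\Omega(\sqrt T/\log T)$. ∎

### B.3 Matrix models

For real matrices $G_1,\dots,G_T$ of a common size, let $\mathrm{Rad}(G)=\mathbb E_s\|\sum_ts_tG_t\|_*$. We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991), with the constant of Haagerup and Musat (2007):

$$\min_{A_t+A_t'=G_t}\ \operatorname{tr}\Big(\sum_tA_tA_t^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_tA_t'^\top A_t'\Big)^{1/2}\le\sqrt3\,\mathrm{Rad}(G).\tag{4}$$

The published inequality allows complex splits. Both traces are nuclear norms of concatenated matrices, so taking real parts does not increase them.

**Theorem B.4.** Let $\mathcal X$ be the unit spectral-norm ball of real matrices of any size. Run Algorithm 1 with left and right Shampoo and no hints.

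(a) Every gradient sequence has $\mathrm{Regret}\le122\,\mathrm{Rad}(G)+\epsilon$.

(b) For every sequence $G$ and every online algorithm, some signing $(s_tG_t)$ forces expected regret at least $\mathrm{Rad}(G)$.

(c) Every integrable matrix martingale difference sequence satisfies $\mathbb E\|\sum_tG_t\|_*\le122\,\mathbb E\,\mathrm{Rad}(G)$.

*Proof.* The spectral diameter is two, so (4) gives $B^*(G)\le2\sqrt3\,\mathrm{Rad}(G)$. Theorem B.1 and $70\sqrt3<122$ prove (a).

On this domain, $\mathrm{Regret}=\sum_t\langle G_t,X_t\rangle+\|\sum_tG_t\|_*$. The first sum has mean zero for martingale differences. Applying this to random signs proves (b). Taking expectations in (a) and letting $\epsilon\to0$ proves (c). ∎

### B.4 Mixed FL

Put $W_t=t(t+1)/2$, $\bar x_0=z_0$ and $\bar x_t=(W_{t-1}\bar x_{t-1}+tx_t)/W_t$. In round $t=0,\dots,T$, broadcast $\bar x_t$ and obtain the gradient estimate $\hat g_t$. For $t\ge1$, use $g_t=t\hat g_t$ and $h_t=t\hat g_{t-1}$ in (2).

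**Theorem B.5.** Suppose Assumption 4.2 holds. Use Algorithm 1 under Assumption 4.1, or Algorithm 2, with the corresponding $\rho$. Then

$$\mathbb Ef(\bar x_T)-\min_{\mathcal X}f\le\frac{5\rho^2\beta+2\epsilon}{T^2}+\frac{2\rho\,\sigma(\Sigma)}{\sqrt T}.$$

*Proof.* Let $u$ minimize $f$ on $\mathcal X$. Put $\xi_t=\hat g_t-\nabla f(\bar x_t)$ and $\delta_t=\nabla f(\bar x_t)-\nabla f(\bar x_{t-1})$. Convexity and smoothness give the standard inequality

$$f(\bar x_t)-f(\bar x_{t-1})\le\langle\nabla f(\bar x_t),\bar x_t-\bar x_{t-1}\rangle-\tfrac12\|\delta_t\|_{\bar Q^{-1}}^2.$$

Multiply it by $W_{t-1}$ and add $t(f(\bar x_t)-f(u))\le t\langle\nabla f(\bar x_t),\bar x_t-u\rangle$. Since $W_{t-1}(\bar x_t-\bar x_{t-1})=t(x_t-\bar x_t)$, summing and taking expectations gives

$$W_T\,\mathbb E[f(\bar x_T)-f(u)]\le\mathbb E\Big[\rho B^*(w)+\epsilon-\sum_t\tfrac{W_{t-1}}2\|\delta_t\|_{\bar Q^{-1}}^2\Big].$$

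Let $U=\sum_tt^2\|\delta_t\|_{\bar Q^{-1}}^2$. We have $W_{t-1}/2\ge t^2/8$ for $t\ge2$. Smoothness and (6) below give $\|\delta_1\|^2_{\bar Q^{-1}}\le\|\bar x_1-\bar x_0\|_{\bar Q}^2\le\beta$. The subtracted sum is thus at least $(U-\beta)/8$.

Now $w_t=t\delta_t+t(\xi_t-\xi_{t-1})$. For any admissible $P$, Lemma C.1 with the tuple $4\rho Q+P$, together with (7), gives

$$\rho B^*(w)\le2\rho^2\beta+\frac U8+\frac\rho2\Big(\tau(P)+\sum_tt^2\|\xi_t-\xi_{t-1}\|_{\bar P^{-1}}^2\Big).$$

The $\xi_t$ are martingale differences, so $\mathbb E\|\xi_t-\xi_{t-1}\|_{\bar P^{-1}}^2\le2\operatorname{tr}(\bar P^{-1}\Sigma)$. Optimizing over $P$ yields

$$W_T\,\mathbb E[f(\bar x_T)-f(u)]\le2\rho^2\beta+\frac\beta8+\epsilon+\rho\Big(2\sum_tt^2\Big)^{1/2}\sigma(\Sigma).$$

Finally, $W_T\ge T^2/2$ and $(2\sum_tt^2)^{1/2}\le2W_T/\sqrt T$. ∎

**Theorem B.6.** Take the domain and geometries of Theorem B.4, any $\Sigma_{\rm f},\Sigma_{\rm c}$, and $\Sigma_{\rm het}=0$. Consider any method that knows these covariances, sees every individual stochastic gradient from $T+1$ rounds, and outputs a point of $\mathcal X$. For some linear losses with Gaussian gradient noise of these covariances, its expected error is at least $\sigma(\Sigma)/(18\sqrt{T+1})$.

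*Proof.* Write $\Sigma=\sum_k\operatorname{vec}(G_k)\operatorname{vec}(G_k)^\top$, and let $Z=\sum_k\gamma_kG_k$ with independent standard Gaussians $\gamma_k$. By Lemma C.1, inequality (4) and Jensen's inequality over the $|\gamma_k|$,

$$\sigma(\Sigma)=B^*(G)\le2\sqrt3\sqrt{\pi/2}\;\mathbb E\|Z\|_*\le5\,\mathbb E\|Z\|_*.$$

Draw the gradients $\theta_{\rm f},\theta_{\rm c}$ of the linear losses as independent centered Gaussians with covariances $\Sigma_{\rm f}/(KS(T+1))$ and $\Sigma_{\rm c}/(K(T+1))$. Their sum $\theta$ is distributed as $Z/\sqrt{T+1}$.

Each posterior mean is half the corresponding sample mean, so the posterior mean of $\theta$ is distributed as $\theta/\sqrt2$. Any output therefore has expected loss at least $-\mathbb E\|\theta\|_*/\sqrt2$, whereas the expected minimum is $-\mathbb E\|\theta\|_*$. The claim follows from $(1-2^{-1/2})/5>1/18$. ∎

## Appendix C: Regret Proofs

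### C.1 Additional Definitions and Lemmas

We use that $X\mapsto X^\gamma$ is operator monotone for $0<\gamma\le1$, and that inversion reverses the positive definite order. Functions of symmetric elements of $\mathcal A_i$ lie in $\mathcal A_i$, by polynomial interpolation.

By orthogonality, $\Pi_i$ commutes with transposition and satisfies $\Pi_i(LZL')=L\,\Pi_i(Z)L'$ for $L,L'\in\mathcal A_i$. It also gives

$$v^\top Zv=\tau_i(Z\,\mathsf M_i(v))\qquad\text{for all }Z\in\mathcal A_i.\tag{5}$$

Taking $Z$ to be the projection onto the negative eigenspace of $\mathsf M_i(v)$ shows that $\mathsf M_i(v)\succeq0$. On $\mathcal A_i$, the functional $\tau_i$ is cyclic, invariant under transposition, and nonnegative on products of two positive semidefinite elements. The diameter condition therefore gives

$$\|x-x'\|_Z^2\le\tau_i(Z)\qquad\text{for }x,x'\in\mathcal X,\ \ 0\preceq Z\in\mathcal A_i.\tag{6}$$

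Finally, for any positive definite matrices $P_i$ with sum $\bar P$,

$$\|w\|_{\bar P^{-1}}^2=\min_{\sum_ia_i=w}\sum_i\|a_i\|_{P_i^{-1}}^2,\tag{7}$$

with minimizer $a_i=P_i\bar P^{-1}w$.

**Lemma C.1 (Best split and best preconditioner).**
$$B^*(w)=\inf_{P\text{ admissible}}\tfrac12\Big(\tau(P)+\sum_t\|w_t\|_{\bar P^{-1}}^2\Big).$$

*Proof.* Let $J=(\sum_t\mathsf M_i(a_t))^{1/2}$. By (5),

$$\tau_i(P_i)+\sum_t\|a_t\|_{P_i^{-1}}^2-2B_i(a)=\tau_i\big((P_i-J)P_i^{-1}(P_i-J)\big).$$

This is nonnegative, and it tends to zero for $P_i=J+sI$ as $s\downarrow0$. Sum over $i$, minimize over splits, and apply (7). ∎

**Lemma C.2 (Regret of the model update).** Suppose $H_t=\sum_iL_{i,t}$, where each $L_{i,t}\in\mathcal A_i$ is positive definite and nondecreasing in $t$. Then (2) satisfies

$$\mathrm{Regret}\le\tfrac12\sum_i\tau_i(L_{i,T})+\tfrac12\sum_t\|w_t\|_{H_t^{-1}}^2.$$

*Proof.* Put $\Delta H=H_t-H_{t-1}$ and fix $u\in\mathcal X$. Optimality of $z_t$, optimality of $x_t$, and Young's inequality give, respectively,

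$$\begin{aligned}
2\langle g_t,z_t-u\rangle&\le\|u-z_{t-1}\|_{H_{t-1}}^2-\|u-z_t\|_{H_t}^2+\|u-x_t\|_{\Delta H}^2\\&\qquad-\|z_t-z_{t-1}\|_{H_{t-1}}^2-\|z_t-x_t\|_{\Delta H}^2,\\
2\langle h_t,x_t-z_t\rangle&\le\|z_t-z_{t-1}\|_{H_{t-1}}^2-\|z_t-x_t\|_{H_{t-1}}^2,\\
2\langle w_t,x_t-z_t\rangle&\le\|w_t\|_{H_t^{-1}}^2+\|z_t-x_t\|_{H_t}^2.
\end{aligned}$$

Add the three inequalities and sum over $t$. Bound $\|u-z_0\|_{H_0}^2$ and each $\|u-x_t\|_{\Delta H}^2$ using (6). ∎

### C.2 Proof of Theorem B.1

We prove two lemmas about a single round. The first bounds the growth of the preconditioners by the round's cost. The second bounds that cost by the cost of any fixed comparator plus the increase of a bounded potential.

Drop the index $t$, and define

$$c=\|w\|_{H_t^{-1}}^2=\langle w,y\rangle=\sum_iy^\top\hat L_iy,\qquad c_i'=y^\top L_i'y,\qquad c'=\sum_ic_i'.$$

Put $v_i=\hat L_i^{1/2}y$ and $\Delta_i=L_i'-\hat L_i-C_i$. Monotonicity of the square root gives $\Delta_i\succeq0$. Thus

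$$L_i'-L_i=\Lambda_i+C_i+\Delta_i\tag{8}$$

is a sum of three positive semidefinite elements of $\mathcal A_i$.

**Lemma C.3 (Bounded growth).** $\sum_i\tau_i(L_i'-L_i)\le\frac52c$ and $c'\le\frac52c$.

*Proof.* The derivative of the Step 1 objective in a symmetric direction $Z\in\mathcal A_i$ is $\tau_i(Z)-y^\top Zy$. At the minimizer, therefore,

$$y^\top Zy\le\tau_i(Z)\qquad\text{for all }0\preceq Z\in\mathcal A_i,\tag{9}$$

with equality for $Z=\Lambda_i$. Hence $\sum_i\tau_i(\Lambda_i)\le c$. By (5), $\sum_i\tau_i(C_i)=\sum_j\|v_j\|^2=c$.

Let $J=\hat L_i+C_i$. Step 4 says $\mathsf M_i(a_i)=J\Delta_i+\Delta_iJ+\Delta_i^2$. Multiplying by $J^{-1}$ and applying $\tau_i$ gives

$$2\tau_i(\Delta_i)\le a_i^\top J^{-1}a_i\le a_i^\top\hat L_i^{-1}a_i=y^\top\hat L_iy.$$

So $\sum_i\tau_i(\Delta_i)\le c/2$, which proves the first claim. Applying (9) to $C_i+\Delta_i$ gives $c'\le c+\frac32c$. ∎

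Fix an admissible comparator $P$. For positive definite $L\in\mathcal A_i$, define

$$\phi_i(L)=\tau_i(L)-\tau_i\big[(L^2+P_i^2)^{1/2}\big].$$

The subtracted term is the nuclear norm of the block matrix $[\,D_i^2L\ \ D_i^2P_i\,]$. Consequently $\phi_i$ is concave, and

$$-\tau_i(P_i)\le\phi_i\le0.\tag{10}$$

**Lemma C.4 (One round progress).** Let $\kappa=1+(m-1)^2$ and $\Delta\phi=\sum_i(\phi_i(L_i')-\phi_i(L_i))$. Under Assumption 4.1,

$$c\le5\|w\|_{\bar P^{-1}}^2+10\kappa\,\Delta\phi.$$

*Proof.* We damp $y$ to a vector $\tilde y$ that is short in the comparator's norm. We then show that the part removed by the damping is paid for by $\Delta\phi$.

*The damping operators.* Define the following elements of $\mathcal A_i$:

$$\tilde L_i=(L_i'^2+P_i^2)^{1/2},\qquad E_i=\tilde L_i^{-1}L_i',\qquad N_i=L_i'^{-1}-\tilde L_i^{-1}.$$

We have $\tilde L_i\succeq P_i$ and $\tilde L_i\succeq L_i'\succeq\hat L_i$. Also $E_iE_i^\top=\tilde L_i^{-1}L_i'^2\tilde L_i^{-1}\preceq I$. It follows that

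$$\|E_i\|_{\rm op}\le1,\qquad E_i^\top\tilde L_iE_i\preceq L_i',\qquad I-E_i=N_iL_i',\qquad 0\preceq N_i\preceq L_i'^{-1}.\tag{11}$$

Because $E_i$ is a contraction, every vector $v$ satisfies

$$\|(I-E_i)^\top v\|^2\le2v^\top(I-E_i)v.\tag{12}$$

*The increase of the potential.* The derivative of $\phi_i$ at $L_i'$ in a symmetric direction $Z\in\mathcal A_i$ is

$$\tau_i(Z)-\tfrac12\tau_i\big(\tilde L_i^{-1}(L_i'Z+ZL_i')\big)=\tau_i((I-E_i)Z).$$

Concavity and (8) give

$$\phi_i(L_i')-\phi_i(L_i)\ge\tau_i\big((I-E_i)(\Lambda_i+C_i+\Delta_i)\big).$$

Put $\alpha_i=a_i^\top N_ia_i$ and $q_{ij}=\|(I-E_i)^\top v_j\|^2$. We bound the three terms on the right in turn.

- The $\Lambda_i$ term is nonnegative, since by (12) the symmetric part of $I-E_i$ is positive semidefinite.
- By (5) and (12), the $C_i$ term is at least $\frac1{2(m-1)}\sum_{j\ne i}q_{ij}$.
- Step 4 can also be written $\mathsf M_i(a_i)=L_i'\Delta_i+\Delta_iL_i'-\Delta_i^2$. Multiplying by $N_i\succeq0$ and applying $\tau_i$ gives $\alpha_i\le2\tau_i(N_iL_i'\Delta_i)$. By (11), the $\Delta_i$ term is at least $\alpha_i/2$.

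Therefore

$$2\Delta\phi\ge\sum_i\alpha_i+\frac1{m-1}\sum_{i\ne j}q_{ij}.\tag{13}$$

*The damped step.* Let $\tilde y=E_1\cdots E_my$ and $F_i=\prod_{j\ne i}E_j$. By Assumption 4.1, $\tilde y=F_iE_iy$, and $F_i$ is a contraction commuting with $\mathcal A_i$. Using (11),

$$\|P_i^{1/2}\tilde y\|^2=\|F_iP_i^{1/2}E_iy\|^2\le y^\top E_i^\top\tilde L_iE_iy\le c_i'.$$

Hence

$$\langle w,\tilde y\rangle\le\sqrt{c'}\,\|w\|_{\bar P^{-1}}.\tag{14}$$

*The remainder.* For each $i$, write $y-\tilde y=(I-E_i)y+(I-F_i)E_iy$. Cauchy–Schwarz in the form $N_i$, followed by (11), gives

$$\langle a_i,(I-E_i)y\rangle=a_i^\top N_iL_i'y\le\sqrt{\alpha_i}\,\big(y^\top L_i'N_iL_i'y\big)^{1/2}\le\sqrt{\alpha_ic_i'}.$$

Since $a_i=\hat L_i^{1/2}v_i$ and $F_i$ commutes with $\hat L_i^{1/2}$,

$$\langle a_i,(I-F_i)E_iy\rangle=\big\langle(I-F_i)^\top v_i,\ \hat L_i^{1/2}E_iy\big\rangle\le\sqrt{c_i'}\sum_{j\ne i}\sqrt{q_{ji}}.$$

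Here (11) bounds the norm of the second vector. For the first, telescoping the product of contractions gives $\|(I-F_i)^\top v_i\|\le\sum_{j\ne i}\|(I-E_j)^\top v_i\|$.

By Cauchy–Schwarz,

$$\Big(\sqrt{\alpha_i}+\sum_{j\ne i}\sqrt{q_{ji}}\Big)^2\le\kappa\Big(\alpha_i+\frac1{m-1}\sum_{j\ne i}q_{ji}\Big).$$

Sum the two inner product bounds over $i$, using $\sum_ia_i=w$. Another application of Cauchy–Schwarz, together with (13), gives

$$\langle w,y-\tilde y\rangle\le\sqrt{c'}\sqrt{2\kappa\,\Delta\phi}.\tag{15}$$

Adding (14) and (15), and using Lemma C.3,

$$c\le\sqrt{\tfrac52c}\;\Big(\|w\|_{\bar P^{-1}}+\sqrt{2\kappa\,\Delta\phi}\Big).$$

If $c>0$, divide by $\sqrt c$, square, and use $(a+b)^2\le2a^2+2b^2$. If $c=0$, the claim follows from (13). ∎

**Proof of Theorem B.1.** Let $c_t$ be the value of $c$ in round $t$. Summing Lemma C.4 and using (10),

$$\sum_tc_t\le5\sum_t\|w_t\|_{\bar P^{-1}}^2+10\kappa\,\tau(P).$$

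The algorithm does not depend on $P$. Replace $P$ by $P/\sqrt{2\kappa}$ and take the infimum. Lemma C.1 gives

$$\sum_tc_t\le10\sqrt{2\kappa}\,B^*(w).$$

By (8), the matrices $\hat L_i$ are nondecreasing over rounds. By Lemma C.3, their final values satisfy $\sum_i\tau_i(\hat L_i)\le\epsilon+\frac52\sum_tc_t$. Lemma C.2 now gives

$$\mathrm{Regret}\le\frac\epsilon2+\frac74\sum_tc_t\le\frac\epsilon2+\frac{35}2\sqrt{2\kappa}\,B^*(w).$$

For $m=2$ we have $\kappa=2$, and the coefficient is 35. In general $\kappa\le m^2$, and the coefficient is less than $25m$. ∎

### C.3 Proof of Theorem B.2

**Lemma C.5 (Bounded movement).** Let $0\prec V_0\preceq\dots\preceq V_T\preceq bI$ and $0<\gamma<\frac12$. With $\Delta V_t=V_t-V_{t-1}$,

$$\Big\|\sum_tV_t^{-\gamma}\,\Delta V_t\,V_t^{-\gamma}\Big\|_{\rm op}^{1/2}\le\frac1\pi\Big(\frac1{1/2-\gamma}+\frac1\gamma\Big)b^{1/2-\gamma}.$$

*Proof.* For $z>0$, let $R_t=(V_t+zI)^{-1}$. Applying the resolvent identity twice,

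$$R_{t-1}-R_t=R_t\Delta V_tR_t+R_t\Delta V_tR_{t-1}\Delta V_tR_t\succeq R_t\Delta V_tR_t.$$

The block row $[R_t(\Delta V_t)^{1/2}]_{t\le T}$ therefore has squared operator norm at most $\frac1z-\frac1{z+b}\le\min\{z^{-1},bz^{-2}\}$. Now use

$$V_t^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty(V_t+zI)^{-1}z^{-\gamma}\,dz.$$

By the triangle inequality, the block row $[V_t^{-\gamma}(\Delta V_t)^{1/2}]_{t\le T}$ has norm at most $\frac1\pi\int_0^\infty z^{-\gamma}\min\{z^{-1/2},b^{1/2}z^{-1}\}\,dz$. This equals the stated bound. ∎

**Proof of Theorem B.2.** Put $\gamma=1-r/2$, so that $\frac12-\gamma=\frac1{2\lambda}$ and $\gamma\ge\frac14$. The greedy objective is smooth and coercive. Its first-order condition says that

$$y_t=D_i^2V_{i,t}^{-\gamma}a_{i,t}$$

is the same for every $i$. By the properties of $\Pi_i$,

$$\mathsf M_i(y_t)=V_{i,t}^{-\gamma}\,\Delta V_{i,t}\,V_{i,t}^{-\gamma},\qquad\langle a_{i,t},y_t\rangle=\operatorname{tr}(V_{i,t}^{-\gamma}\Delta V_{i,t}).$$

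Since $V_{i,t}^{-\gamma}\preceq V_{i,t-1}^{-\gamma}$, we have $\operatorname{tr}V_{i,t}^{1-\gamma}\le\operatorname{tr}V_{i,t-1}^{1-\gamma}+\langle a_{i,t},y_t\rangle$. Summing gives

$$\Psi_T\le\Psi_0+\sum_t\langle w_t,y_t\rangle.$$

Apply Lemma C.5 with $b=\Psi_T^{2/r}$. It shows that $\sum_t\mathsf M_i(y_t)\preceq\Gamma^2I$ for every $i$, where $\Gamma=\frac{4\lambda}\pi\Psi_T^{1-1/r}$. For any admissible $P$, Young's inequality and (5) then give

$$\sum_t\langle w_t,y_t\rangle\le\frac\Gamma2\sum_t\|w_t\|_{\bar P^{-1}}^2+\frac1{2\Gamma}\sum_t\|y_t\|_{\bar P}^2\le\frac\Gamma2\Big(\sum_t\|w_t\|_{\bar P^{-1}}^2+\tau(P)\Big).$$

By Lemma C.1, $\Psi_T\le\Psi_0+\Gamma B^*(w)$. Divide by $\Psi_T^{1-1/r}$ and use $\Psi_T\ge\Psi_0=dm\,\delta^r$:

$$\Psi_T^{1/r}\le dm\,\delta+\frac{4\lambda}\pi B^*(w).$$

Let $\Theta=\sum_i\operatorname{tr}V_{i,T}^{1/2}$. Hölder's inequality gives $\Theta\le(dm)^{1-1/r}\Psi_T^{1/r}\le e\,\Psi_T^{1/r}$. By (7) and concavity of $V\mapsto\operatorname{tr}V^{1/2}$,

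$$\sum_t\|w_t\|_{H_t^{-1}}^2\le\sum_{i,t}\operatorname{tr}(V_{i,t}^{-1/2}\Delta V_{i,t})\le2\Theta.$$

Lemma C.2 with $L_{i,t}=D_i^{-2}V_{i,t}^{1/2}$ yields

$$\mathrm{Regret}\le\tfrac32\Theta\le\frac{6e}\pi\lambda B^*(w)+\frac{3e}2dm\,\delta\le6\lambda B^*(w)+\epsilon.\qquad∎$$
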